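\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\is}{i_\star}
\newcommand{\js}{j_\star}
\newcommand{\HH}{\mathbf{H}_1}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Knock}{\textsc{Knockout}}
\newcommand{\Short}{\textsc{Shortlist}}
\newcommand{\Cert}{\textsc{Certify}}

\title{Optimal Pure Exploration in Matrix Games:\\ Gap Entropy and the Cost of Finding a Pure Equilibrium}
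\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding the pure strategy Nash equilibrium of an $n\times m$ zero-sum game from noisy samples of its entries. Let $\HH$ be the sum of the inverse squared gaps along the equilibrium row and column, and let $\dmin$ be the smallest of these gaps. Maiti, Boczar, Jamieson and Ratliff showed that $O(\HH\log(nm\log(\HH)/\delta)\log(nm))$ samples suffice, and asked for the optimal logarithmic factors. We answer their question with an algorithm that takes
\[
O\big(\HH(\log(1/\delta)+\Ent)+\dmin^{-2}\log\log(16/\dmin)\big)
\]
samples, both in expectation and with probability $1-\delta$. Here $\Ent=O(\log\log(n+m))$ is the entropy of the distribution of $\HH$ over dyadic gap scales. For every matrix, the first term is necessary on average over reorderings of the gaps within the equilibrium row and column. The second term is already necessary for two-armed bandits, and it disappears if the scale of $\dmin$ is known. The same results hold for identifying a Condorcet winner in dueling bandits.
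\end{abstract}

\section{INTRODUCTION}
In pure exploration, a learner gathers noisy observations until it can name the best of several options with a prescribed confidence. For stochastic multi-armed bandits, the cost of this task was recently determined up to constant factors \cite{AKL,YZZ}. Less is known when the quality of an option depends on an opponent, as it does in dueling bandits and in zero-sum matrix games.

In a matrix game the natural target is a pure strategy Nash equilibrium (PSNE), an entry that is a maximum of its column and a minimum of its row. Checking a proposed entry amounts to two bandit problems, one on its column and one on its row. Finding the entry looks harder. The learner does not know which row and column matter, and the rest of the matrix may be uninformative or misleading. For example, suppose that the equilibrium of an $n\times n$ game is separated by a constant from the other entries of its row and column. At constant confidence, checking it takes $O(n)$ samples, while the guarantee of Maiti et al.~\cite{MBJR} for finding it is $O(n\log^2 n)$. We show that there is no such overhead, whatever the gaps are. A game can be solved at the optimal rate for a bandit with the same gaps.

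\subsection{Problem Setting}
\textbf{Matrix Games.} The input is an unknown matrix $A\in[-1,1]^{n\times m}$ with $n+m\ge3$. A sample of entry $(i,j)$ equals $A_{i,j}+\eta$, where $\eta$ is zero-mean, $1$-sub-Gaussian and independent across samples. A learner is \emph{$\delta$-PAC} if, on every input, the probability that it stops and returns an entry that is not a PSNE is at most $\delta$.

A PSNE $(\is,\js)$ with value $v=A_{\is,\js}$ is \emph{strict} if its $n+m-2$ \emph{gaps}
\[
v-A_{i,\js}\quad(i\ne\is),\qquad A_{\is,j}-v\quad(j\neq\js)
\]
are all positive. A strict PSNE is the only PSNE, since any PSNE $(i,j)$ satisfies $A_{i,j}\le A_{i,\js}\le v\le A_{\is,j}\le A_{i,j}$. The \emph{scale} of a gap $g$ is the integer $r\ge0$ with $2^{-r}<g\le2^{1-r}$. Summing over gaps with multiplicity, define
\[
\HH=\sum_g g^{-2},\qquad p_r=\frac1{\HH}\sum_{g\text{ of scale }r}g^{-2},\qquad \Ent=\sum_{r:\,p_r>0}p_r\log\frac1{p_r}.
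\]
The last quantity is the gap entropy of Chen and Li~\cite{CL}, applied to the gaps of the game. The smallest gap is denoted by $\dmin$.

\textbf{Dueling Bandits.} There are $K\ge2$ arms, and arm $i$ wins a duel against arm $j$ with unknown probability $\mathbf P_{i,j}=1-\mathbf P_{j,i}$. Arm $\is$ is the Condorcet winner if the gaps $\mathbf P_{\is,i}-1/2$, $i\ne\is$, are all positive. A learner is $\delta$-PAC if, on every input, it returns an arm that is not a Condorcet winner with probability at most $\delta$.

\subsection{Contributions}
The main theorem of Maiti et al.~\cite{MBJR} finds a strict PSNE with probability $1-\delta$ using
\begin{equation}\label{eq:old}
O\Big(\HH\cdot\big(\log(1/\delta)+\log(nm)+\log\log\HH\big)\cdot\log(nm)\Big)
\end{equation}
samples. The first open problem in their paper asks for a learner whose logarithmic factors are optimal. We give a $\delta$-PAC learner (Theorem~\ref{thm:main}) with sample complexity $O(\Phi+\Lambda)$, where
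\begin{equation}\label{eq:new}
\Phi=\HH\big(\log(1/\delta)+\Ent\big),\qquad \Lambda=\dmin^{-2}\log\log(16/\dmin).
\end{equation}
Compared with \eqref{eq:old}, the outer factor $\log(nm)$ is gone. The inner $\log(nm)$ is replaced by $\Ent$, which is always $O(\log\log(n+m))$ (Appendix~\ref{app:calc}) and is $O(1)$ when the gaps occupy boundedly many scales. The iterated logarithm is paid for one gap only.

This bound is tight. For every matrix with a strict PSNE, every $\delta$-PAC learner needs $\Phi/8$ Gaussian samples on average over reorderings of the gaps within the equilibrium row and column (Theorem~\ref{thm:lower}). A learner that is told the scale of $\dmin$ attains $O(\Phi)$. Without that information, $\Lambda$ cannot be avoided even for $2\times1$ matrices \cite{Farrell,JMNB}. Both theorems extend to dueling bandits, with no transitivity assumption.

The upper bound has three ingredients.
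\begin{itemize}
\item A knockout contest between rows and columns locates $v$ and discards rows and columns with large gaps. Its cost is linear in the number of contestants.
\item A verifier tests the gaps of a candidate one after another, and learns from the earlier tests how to divide its error probability among scales.
\item In any matrix, only $O(k^2)$ entries violate at most $k$ of the equilibrium inequalities. Consequently all $nm$ entries can be verified at one confidence level $\Theta(\delta)$, with no charge for the number of candidates tried.
\end{itemize}

\subsection{Related Work}
\textbf{Matrix games.} Zhou et al.~\cite{ZLZ} introduced the problem and proved the lower bound $\Omega(\HH\log(1/\delta))$. Their upper bound has an additional term proportional to $nm$, which Maiti et al.~\cite{MBJR} removed at the price of the logarithms in \eqref{eq:old}. Ito et al.~\cite{ILTW} later derived an identification guarantee from a regret analysis of Tsallis-INF. We know of no earlier result that removes the logarithms in \eqref{eq:old}. Without noise, a strict PSNE can be found in linear time \cite{DHJKW2,Dallant}. Our contest is a noisy counterpart of the staircase search that compares a saddlepoint value with a threshold (see \cite{DHJKW1}). Its scoring rule lets a contestant bank its wins, an idea that appears in Chen and Frazier~\cite{CF} and Assadi and Wang~\cite{AW}. Alternating search with verification follows \cite{Karnin,MBJR}.

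\textbf{Stochastic Multi-Armed Bandits.} This is the case $m=1$. The algorithms of \cite{KKS,JMNB} pay an iterated logarithm for every gap. Chen and Li~\cite{CL} conjectured that \eqref{eq:new} describes the optimal rate. Chen, Li and Qiao~\cite{CLQ} proved the upper bound with an extra polylogarithmic factor on $\Lambda$. We borrow their rule of giving each round an error probability proportional to its share of a guessed budget. The conjecture was resolved by Aronow, Kallus and Lopatto~\cite{AKL} and by Yao, Zhao and Zhou~\cite{YZZ}. Their adaptive algorithms eliminate arms by comparison with a nearly best arm. This does not apply directly to games, where the column in which rows should be compared is unknown. Our upper bound does not use their theorems, and for $m=1$ it gives a different proof of their upper bound. Our lower bound is an adaptation of their argument.

\textbf{Dueling Bandits.} Haddenhorst et al.~\cite{HBBH} proved a lower bound of order $\HH\log(1/\delta)$, and \cite{MBJR} matched it up to the logarithms in \eqref{eq:old}. If a Condorcet winner is promised to exist, duels between losing arms can also be used to certify it. Karnin~\cite{Karnin} and Saad, Thuot and Verzelen~\cite{STV} exploit this promise. Up to polylogarithmic factors, the bound of \cite{STV} is the minimum of $\HH\log(1/\delta)$ and a quantity that depends on the whole matrix and can be much smaller. We do not improve that second quantity. We determine the optimal dependence on the winner's gaps, with or without the promise.

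\section{FIXED CONFIDENCE OPTIMAL ALGORITHM}
We assume $0<\delta\le1/16$; for larger $\delta$, run the algorithm with $\delta=1/16$. Our main result is the following.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is $\delta$-PAC. If $A$ has a strict PSNE, then with probability at least $1-\delta$ the algorithm returns it after at most
\[
c_0\Big(\HH\big(\log(1/\delta)+\Ent\big)+\dmin^{-2}\log\log(16/\dmin)\Big)
\]
samples, where $c_0$ is an absolute constant. The expected number of samples obeys the same bound. If the scale of $\dmin$ is supplied as a hint, the last term can be dropped from both bounds, and the algorithm remains $\delta$-PAC when the hint is wrong.
\end{theorem}

Put $\gamma=\delta/16$, so that $\gamma\le1/256$ and $\log(1/\gamma)\le2\log(1/\delta)$. The letter $c$ denotes an absolute constant that may change from line to line. When a strict PSNE exists, $\rho$ denotes the scale of $\dmin$.

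Section~\ref{sec:guess} produces a short list of candidates from a guess of the budget, using a subroutine analyzed in Section~\ref{sec:knock}. Section~\ref{sec:cert} constructs the verifier. Section~\ref{sec:main} combines the two and proves the theorem, and Section~\ref{sec:duel} treats dueling bandits. The standard inequalities we use are stated in Appendix~\ref{app:tech}.

\subsection{Algorithm with a guess of the budget}\label{sec:guess}
Given a budget $T$, we look for a list of constantly many entries that contains the PSNE. The search proceeds in rounds. Each round halves an interval containing $v$, and discards most rows and columns whose gaps are large compared with that interval.

Both tasks use the subroutine $\Knock(\cX,\cY,\theta,\eps,L)$. Its inputs are nonempty sets of rows and columns, a threshold $\theta$, an accuracy $\eps>0$ and an integer $L\ge1$. We prove the following guarantee in Section~\ref{sec:knock}.

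\begin{lemma}\label{lem:knock}
\Knock{} takes at most $(|\cX|+|\cY|)(L+1)\lceil6/\eps^2\rceil$ samples and returns sets $\cX'\subseteq\cX$ and $\cY'\subseteq\cY$, exactly one of which is empty. If $\cX\times\cY$ contains a strict PSNE $(\is,\js)$ of $A$, then the following hold together with probability at least $1-2^{1-L}$.
\begin{enumerate}
\item[(a)] If $\theta\le v-\eps$, then $\is\in\cX'$. If $\theta\ge v+\eps$, then $\js\in\cY'$.
\item[(b)] $|\cX'|\le12\,|\{i:A_{i,\js}>\theta-\eps\}|$ and $|\cY'|\le12\,|\{j:A_{\is,j}<\theta+\eps\}|$.
\end{enumerate}
\end{lemma}

By (a), $\cX'\ne\emptyset$ implies $v>\theta-\eps$, and $\cY'\neq\emptyset$ implies $v<\theta+\eps$. Algorithm~\ref{alg:short} gives the search.

\begin{algorithm}[ht]
\caption{$\Short(T)$}\label{alg:short}
\begin{algorithmic}[1]
\STATE $\cX_0\gets[n]$, $\cY_0\gets[m]$, $\theta_0\gets0$.
\FOR{$r=0,1,2,\dots$}
\STATE $k_r\gets|\cX_r|+|\cY_r|$. If $k_r\le24$ or $\cX_r\times\cY_r=\emptyset$, \textbf{return} $\cX_r\times\cY_r$.\label{ln:done}
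\STATE $\eps_r\gets2^{-r-2}$, \ $u_r\gets4^rk_r$, \ $L_r\gets\lceil\log_2(\frac8\gamma(1+\frac{T}{u_r}))\rceil$, \ $B_r\gets384\,u_r(L_r+1)$.
\STATE If $B_0+\dots+B_r>T$, \textbf{return} $\emptyset$.\label{ln:abort}
\STATE $(\cX^{(a)},\cY^{(a)})\gets\Knock(\cX_r,\cY_r,\theta_r+a\eps_r,\eps_r,L_r)$ for each $a\in\{-5,-1,1,5\}$.\label{ln:calls}
\STATE $\cX_{r+1}\gets\cX^{(-5)}$ and $\cY_{r+1}\gets\cY^{(5)}$.
\STATE If $\cX^{(1)}\ne\emptyset$, set $\theta_{r+1}\gets\theta_r+2\eps_r$. Otherwise, if $\cY^{(-1)}\ne\emptyset$, set $\theta_{r+1}\gets\theta_r-2\eps_r$. Otherwise set $\theta_{r+1}\gets\theta_r$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We begin the analysis with the estimate through which entropy enters. For $r\in\mathbb Z$, let $M_r$ be the number of gaps of scale at least $r$, and put $w_r=4^rM_r$. For $U>0$, define
\[
f_U(w)=w\log(1+U/w),\qquad f_U(0)=0.
\]
This function is increasing and concave on $[0,\infty)$. Hence it is subadditive, and $f_U(aw)\le af_U(w)$ for $a\ge1$.

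\begin{proposition}\label{prop:ent}
We have $\sum_{r\in\mathbb Z}w_r\le6\HH$. For every $U>0$,
\[
\sum_{r\in\mathbb Z}f_U(w_r)\le6\HH\big(1+\Ent+\log(1+U/\HH)\big).
\]
\end{proposition}
\begin{proof}
A gap $g$ of scale $s$ satisfies $4^s\le4g^{-2}$, so $w_r\le4\sum_{s\ge r}4^{r-s}p_s\HH$. Here and below, $s$ ranges over the scales with $p_s>0$. Summing over $r$ gives $\sum_rw_r\le\frac{16}3\HH$. By the properties of $f_U$,
\[
\sum_rf_U(w_r)\le4\sum_s\sum_{d\ge0}f_U(4^{-d}p_s\HH)
\le4\HH\sum_s\sum_{d\ge0}4^{-d}p_s\Big(d\log4+\log\frac1{p_s}+\log\Big(1+\frac U{\HH}\Big)\Big).
\]
The claim follows from $\sum_d4^{-d}=4/3$ and $\sum_dd\,4^{-d}=4/9$.
\end{proof}

\begin{lemma}\label{lem:short}
$\Short(T)$ takes at most $T$ samples and returns at most $144$ entries. There is an absolute constant $c_1$ such that, if $A$ has a strict PSNE and $T\ge c_1\Phi$, the output contains $(\is,\js)$ with probability at least $1-\gamma$.
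\end{lemma}
\begin{proof}
Say that a round is \emph{executed} if it reaches line~\ref{ln:calls}. Since $6/\eps_r^2=96\cdot4^r$, an executed round takes at most $B_r$ samples. Line~\ref{ln:abort} therefore enforces the budget. A nonempty output has $|\cX_r|+|\cY_r|\le24$, and so has at most $144$ entries.

Suppose that a strict PSNE exists. Call an executed round \emph{good} if conclusions (a) and (b) of Lemma~\ref{lem:knock} hold for all four calls. We claim that if rounds $0,\dots,r-1$ are good, then
\begin{equation}\label{eq:inv}
(\is,\js)\in\cX_r\times\cY_r,\qquad|v-\theta_r|\le4\eps_r,\qquad k_r\le24+12M_{r-2}.
\end{equation}
This holds for $r=0$, where $4\eps_0=1$ and $k_0=2+M_{-2}$. Assume that it holds for $r$ and that round $r$ is good.

Since $\theta_r-5\eps_r\le v-\eps_r$ and $\theta_r+5\eps_r\ge v+\eps_r$, part (a) keeps $\is$ and $\js$. By (b),
\[
|\cX_{r+1}|\le12\,|\{i:v-A_{i,\js}<10\eps_r\}|,\qquad|\cY_{r+1}|\le12\,|\{j:A_{\is,j}-v<10\eps_r\}|.
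\]
A gap smaller than $10\eps_r<2^{2-r}$ has scale at least $r-1$. Counting $\is$ and $\js$ as well, we get $k_{r+1}\le24+12M_{r-1}$.

If $\cX^{(1)}\ne\emptyset$, then $v>\theta_r$. If $\cY^{(-1)}\ne\emptyset$, then $v<\theta_r$. If both sets are empty, then $\cY^{(1)}$ and $\cX^{(-1)}$ are nonempty, and so $|v-\theta_r|<2\eps_r$. In each case $|v-\theta_{r+1}|\le2\eps_r=4\eps_{r+1}$. This proves \eqref{eq:inv}.

Condition on a history in which all earlier rounds were good and round $r$ is executed. By Lemma~\ref{lem:knock}, round $r$ fails to be good with probability at most $8\cdot2^{-L_r}\le\gamma u_r/T$. On every sample path, the executed rounds satisfy $\sum u_r\le\sum B_r\le T$. Summing over the index of the first round that is not good, we find that such a round exists with probability at most $\gamma$.

Suppose finally that every executed round is good. If round $r$ gets past line~\ref{ln:done}, then $k_r>24$, so \eqref{eq:inv} gives $M_{r-2}\ge1$ and $k_r\le36M_{r-2}$. Thus $r\le\rho+2$ and $u_r\le576\,w_{r-2}$. Since $B_r\le c\,(u_r\log(1/\gamma)+f_T(u_r))$, Proposition~\ref{prop:ent} bounds the sum of $B_r$ over all such rounds by
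\[
c\,\Phi+c\,\HH\log(1+T/\HH).
\]
As $\Phi\ge\HH$, each term is at most $T/2$ when $T\ge c_1\Phi$ and $c_1$ is large enough. The procedure therefore does not return at line~\ref{ln:abort}. It returns at line~\ref{ln:done}, and its output contains $(\is,\js)$ by \eqref{eq:inv}.
\end{proof}

\subsection{\Knock{} Subroutine}\label{sec:knock}
In Algorithm~\ref{alg:knock}, a row and a column play a match by comparing their common entry with $\theta$. Every match lowers the total score, even when the entry is too close to $\theta$ for the outcome to be informative. This is why the entries outside the equilibrium row and column do not affect the cost.

\begin{algorithm}[ht]
\caption{$\Knock(\cX,\cY,\theta,\eps,L)$}\label{alg:knock}
\begin{algorithmic}[1]
\STATE Give each row in $\cX$ and each column in $\cY$ the score $L$. Call it \emph{live} while its score is positive.
\WHILE{there is both a live row and a live column}
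\STATE Draw a live row $i$ and a live column $j$, independently and uniformly.
\STATE Take $\lceil6/\eps^2\rceil$ fresh samples of $(i,j)$. Row $i$ wins the match if their mean is at least $\theta$. Otherwise column $j$ wins.
\STATE Add $1$ to the winner's score and subtract $2$ from the loser's score.
\ENDWHILE
\STATE \textbf{return} the set $\cX'$ of live rows and the set $\cY'$ of live columns.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:knock}]
Let $k=|\cX|+|\cY|$. The total score starts at $kL$ and drops by one in each match, and no score falls below $-1$. Hence there are at most $k(L+1)$ matches. A match removes at most one contestant, so exactly one side is empty at the end.

Let $D=\{i:A_{i,\js}>\theta-\eps\}$. Call a match \emph{safe} if at least $12|D|$ rows are live when it starts. The number of live rows never increases, so the safe matches form an initial segment of the run.

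Consider a safe match in which column $\js$ is drawn. Its opponent belongs to $D$ with probability at most $1/12$. Against any other opponent, it loses with probability at most $e^{-3}<1/20$, by the sub-Gaussian tail bound. So, given the past, it loses with probability less than $1/7$. Since
\[
\tfrac67\cdot2^{-1}+\tfrac17\cdot2^{2}=1,
\]
the process $2^{-\mathrm{score}(\js)}$, frozen after the last safe match, is a nonnegative supermartingale. It starts at $2^{-L}$. By Ville's inequality, with probability at least $1-2^{-L}$, column $\js$ survives all safe matches.

Assume that it does. If $|\cX'|>12|D|$, then every match was safe, so both $\cX'$ and $\cY'$ are nonempty. This is impossible, and hence $|\cX'|\le12|D|$. If $\theta\ge v+\eps$, then $D=\emptyset$, every match is safe, and $\js\in\cY'$.

The other halves of (a) and (b) follow from the same argument applied to row $\is$ and the set $\{j:A_{\is,j}<\theta+\eps\}$. A union bound completes the proof.
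\end{proof}

\subsection{\Cert{} Subroutine}\label{sec:cert}
An entry $(i,j)$ has $n+m-2$ \emph{margins}, namely $A_{i,j}-A_{i',j}$ for $i'\ne i$ and $A_{i,j'}-A_{i,j}$ for $j'\ne j$. Let $V(i,j)$ be the number of its margins that are not positive. Then $(i,j)$ is a strict PSNE exactly when $V(i,j)=0$, and in that case its margins are the gaps. An \emph{observation} of a margin is the difference of fresh samples of the two entries involved. It costs two samples and has sub-Gaussian variance proxy $2$.

Algorithm~\ref{alg:cert} tests the margins one at a time. Each test spends error probability $\gamma\pi_r$ on scale $r$. The ideal allocation would be $\pi_r\approx p_r$, which is unknown. We substitute the share of work that earlier tests spent on scale $r$, much as an adaptive code uses the frequencies of earlier symbols. To cover scales not yet visited, we mix in fixed positive weights $\nu_r$ with $\sum_r\nu_r\le1$:
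\[
\nu_r=\frac1{(r+1)(r+2)}\ \ \text{by default},\qquad\nu_r=\tfrac13\,2^{-|r-\hat\rho|}\ \ \text{if a hint $\hat\rho$ for $\rho$ is given}.
\]
The procedure never rejects. It either accepts or runs forever.

\begin{algorithm}[ht]
\caption{$\Cert(i,j)$}\label{alg:cert}
\begin{algorithmic}[1]
\STATE $C_r\gets0$ for all $r\ge0$.
\FOR{each margin of $(i,j)$, in a fixed order}
\STATE $W\gets\sum_s4^sC_s$ and $\pi_r\gets\frac14\sum_{s=0}^r2^{s-r}(\nu_s+4^sC_s/W)$ for $r\ge0$, with $0/0=0$.
\STATE In rounds $r=0,1,2,\dots$, take $\lceil16\cdot4^r\log\frac1{\gamma\pi_r}\rceil$ fresh observations of the margin. End the test at the first round $R$ in which their mean is at least $2^{-R-1}$.
\STATE Increase each of $C_0,\dots,C_R$ by one.
\ENDFOR
\STATE \textbf{accept} $(i,j)$.
\end{algorithmic}
\end{algorithm}

The allocation of a test is fixed before that test starts, and it satisfies
\begin{equation}\label{eq:pi}
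\sum_r\pi_r\le1,\qquad\pi_{r+1}\ge\frac{\pi_r}2,\qquad\pi_r\ge\frac14\max\Big\{\nu_r,\frac{4^rC_r}W\Big\}.
\end{equation}
By the sub-Gaussian tail bound, the mean in round $r$ deviates from the margin by $2^{-r-1}$ or more in a given direction with probability at most $\gamma\pi_r$.

We first prove correctness. The key fact is that few entries are close to being equilibria.

\begin{proposition}\label{prop:count}
In any matrix and for any integer $k\ge0$, at most $2(k+1)(2k+1)$ entries satisfy $V(i,j)\le k$.
\end{proposition}
\begin{proof}
Let $S$ be the set of these entries. Within a row, a largest member of $S$ has a nonpositive margin against every other member. So a row contains at most $k+1$ members of $S$. Taking a smallest member gives the same bound for a column.

Choose a maximal subset $S'\subseteq S$ whose entries lie in distinct rows and distinct columns, and let $\ell=|S'|$. Every member of $S$ shares a row or a column with a member of $S'$, so $|S|\le2\ell(k+1)$.

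Take two members $(i,j)$ and $(i',j')$ of $S'$, named so that $A_{i,j}\ge A_{i',j'}$. Then
\[
(A_{i,j'}-A_{i,j})+(A_{i',j'}-A_{i,j'})\le0.
\]
The first summand is a margin of $(i,j)$ and the second is a margin of $(i',j')$, and at least one of them is nonpositive. Different pairs use different entries $(i,j')$, so they yield different margins. Hence $\binom\ell2\le\ell k$, which gives $\ell\le2k+1$.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $A$ be arbitrary, and run $\Cert(i,j)$ once for every entry, with no limit on samples. The probability that some entry other than a strict PSNE is accepted is at most $13\gamma$.
\end{lemma}
\begin{proof}
Given the earlier tests, the test of a nonpositive margin ends with probability at most $\sum_r\gamma\pi_r\le\gamma$. Acceptance requires every test to end, so $(i,j)$ is accepted with probability at most $\gamma^{V(i,j)}$. For $k\ge1$ we have $2(k+1)(2k+1)\le12\cdot3^{k-1}$. By Proposition~\ref{prop:count},
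\[
\sum_{(i,j):\,V(i,j)\ge1}\gamma^{V(i,j)}\le\sum_{k\ge1}12\cdot3^{k-1}\gamma^k=\frac{12\gamma}{1-3\gamma}\le13\gamma.\qedhere
\]
\end{proof}

Next we bound the cost of accepting the true equilibrium. Define $\Lambda_\nu=\sum_{r=0}^\rho4^r\log(1/\nu_r)$.

\begin{lemma}\label{lem:cost}
Suppose that $(\is,\js)$ is a strict PSNE, and let $\sigma$ be the number of samples that $\Cert(\is,\js)$ takes before accepting. There is an absolute constant $c_2$ such that $\E\sigma\le c_2(\Phi+\Lambda_\nu)$ and $\PP\big(\sigma>c_2(\Phi+\Lambda_\nu)\big)\le\gamma$.
\end{lemma}
\begin{proof}
Round $r$ of a test costs at least $4^r$ samples and at most $34\cdot4^r\log\frac1{\gamma\pi_r}$ samples. In the test of a gap of scale $s$, call round $r$ \emph{regular} if $r\le s$, and \emph{late} otherwise. Let $Z$ be the total cost of all late rounds.

\emph{Late rounds.} Consider a gap of scale $s$, and condition on the earlier tests, which fixes $\pi$. For $r\ge s$ the gap exceeds $2^{-r}$, so round $r$ fails to end the test with probability at most $\gamma\pi_r$. For $d\ge1$, round $s+d$ is therefore reached with probability at most $\gamma^d\pi_s$. Also $\pi_{s+d}\ge2^{-d}\pi_s$ by \eqref{eq:pi}. The expected late cost of this test is at most
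\[
34\cdot4^s\sum_{d\ge1}(4\gamma)^d\,\pi_s\log\frac{2^d}{\gamma\pi_s}
\le68\cdot4^s\log(1/\gamma)\sum_{d\ge1}d(4\gamma)^d\le c\,4^s\gamma\log(1/\gamma),
\]
where we used $\pi_s\le1$ and $\pi_s\log(1/\pi_s)\le1/e$. Summing over the gaps gives
\begin{equation}\label{eq:late}
\E Z\le c\,\gamma\,\HH\log(1/\gamma)\le c\,\gamma\,\Phi.
\end{equation}
In particular, every test ends almost surely.

\emph{Regular rounds.} We bound their cost on every sample path. Each round $r$ that is run contributes $4^r$ to later values of $W$. At most $M_r$ tests run round $r$ as a regular round. By Proposition~\ref{prop:ent}, every value of $W$ is therefore at most
\[
\sum_{r\ge0}w_r+Z\le U:=6\HH+Z.
\]
Fix $0\le r\le\rho$, and list in order the tests that run round $r$ as a regular round. By \eqref{eq:pi}, the first has $\pi_r\ge\nu_r/4$. For $k\geq1$, the $(k+1)$-st starts with $C_r\ge k$, so it has $\pi_r\ge4^rk/(4U)$. The sum of $\log(1/\pi_r)$ over these tests is thus at most
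\[
M_r\log4+\log\frac1{\nu_r}+\sum_{k=1}^{M_r}\log\frac U{4^rk}\ \le\ \log\frac1{\nu_r}+M_r\log\frac{4eU}{w_r}.
\]
We may extend the sum on the left up to $M_r$ because $U\ge w_r$ makes each of its terms nonnegative. The inequality uses $M_r!\ge(M_r/e)^{M_r}$. It follows that
\[
\sigma\le Z+34\sum_{r=0}^\rho\Big(4^r\log\frac1{\nu_r}+w_r\log\frac{4e}\gamma+f_U(w_r)\Big).
\]
Proposition~\ref{prop:ent} and the inequality $\HH\log(1+U/\HH)\le U=6\HH+Z$ now give $\sigma\le c(\Phi+\Lambda_\nu+Z)$. The first claim follows from \eqref{eq:late}, and the second from \eqref{eq:late} and Markov's inequality.
\end{proof}

\subsection{Algorithm without the knowledge of the budget}\label{sec:main}
Algorithm~\ref{alg:main} doubles the budget until a candidate is accepted. Each entry has a single run of \Cert{}, which can be paused after any sample and is never restarted. By Lemma~\ref{lem:sound}, the confidence level need not change from one phase to the next.

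\begin{algorithm}[ht]
\caption{Identifying the PSNE}\label{alg:main}
\begin{algorithmic}[1]
\FOR{phase $t=1,2,\dots$}
\STATE $S_t\gets\Short(2^t)$.
\FOR{$(i,j)\in S_t$}
\STATE Start or resume $\Cert(i,j)$ for at most $2^t$ further samples. If it accepts, \textbf{return} $(i,j)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give each call of \Short{} and each run of \Cert{} its own independent supply of samples and random bits. This does not change the law of the algorithm. It defines all these processes in full, whether or not the algorithm completes them.

By Lemma~\ref{lem:sound}, on any input the algorithm returns an entry other than a strict PSNE with probability at most $13\gamma<\delta$. This holds for every choice of $\nu$, so the algorithm is $\delta$-PAC with any hint or with none.

Suppose that $A$ has a strict PSNE. Let $\sigma$ be as in Lemma~\ref{lem:cost}, and let $t_0$ be the least $t\ge1$ with $2^t\ge\max\{c_1\Phi,\sigma\}$. Then $2^{t_0}\le2(c_1\Phi+\sigma)$. The algorithm stops no later than the first phase $t\ge t_0$ with $(\is,\js)\in S_t$. The lists $S_t$ are independent of each other and of $\sigma$. By Lemma~\ref{lem:short}, conditionally on $\sigma$, phase $t_0+d$ is reached with probability at most $\gamma^d$.

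Phase $t$ takes at most $145\cdot2^t$ samples, so phases $1,\dots,t$ take at most $290\cdot2^t$. The total number of samples $\tau$ therefore satisfies
\[
\E\tau\le290\,\E[2^{t_0}]\sum_{d\ge0}(2\gamma)^d\le c(\Phi+\Lambda_\nu).
\]
Moreover, with probability at least $1-13\gamma-\gamma-\gamma>1-\delta$, no wrong entry is accepted, $\sigma\le c_2(\Phi+\Lambda_\nu)$, and the algorithm stops by phase $t_0$. On this event it returns $(\is,\js)$ and $\tau\le c(\Phi+\Lambda_\nu)$.

It remains to bound $\Lambda_\nu$. We have $4^\rho\le4\dmin^{-2}$ and $\rho+2\le\log_2(8/\dmin)$. The default weights give $\Lambda_\nu\le\frac83\,4^\rho\log(\rho+2)\le c\Lambda$. The hint $\hat\rho=\rho$ gives $\Lambda_\nu\le\sum_{d\ge0}4^{\rho-d}\log(3\cdot2^d)\le c\,\HH\le c\,\Phi$.
\end{proof}

\subsection{Dueling Bandits}\label{sec:duel}
For a dueling bandit with a Condorcet winner, let $\Phi_{\rm cw}$ and $\Lambda_{\rm cw}$ be the quantities in \eqref{eq:new}, computed from the winner's $K-1$ gaps.

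\begin{corollary}
There is a $\delta$-PAC learner for dueling bandits that, whenever a Condorcet winner exists, returns it within $O(\Phi_{\rm cw}+\Lambda_{\rm cw})$ duels with probability at least $1-\delta$. The expected number of duels obeys the same bound. Given the scale of the smallest gap, both bounds become $O(\Phi_{\rm cw})$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:main} on $A=\mathbf P$, using fair coins for the diagonal entries. Centered Bernoulli noise is $1$-sub-Gaussian. If $(i,j)$ is a strict PSNE of $\mathbf P$, then so is $(j,i)$, and uniqueness forces $i=j$. Hence an entry is a strict PSNE exactly when it is $(\is,\is)$ for a Condorcet winner $\is$. The proof of Theorem~\ref{thm:main} shows that any other entry is returned with total probability at most $\delta$. Each gap of the winner occurs twice in the game, which doubles $\HH$ and leaves $\Ent$ and $\dmin$ unchanged.
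\end{proof}

\section{MATCHING LOWER BOUND}
Let $A$ have a strict PSNE. A \emph{shuffle} of $A$ permutes the other $n-1$ entries of column $\js$ among themselves and the other $m-1$ entries of row $\is$ among themselves. All remaining entries stay in place. For dueling bandits, a shuffle permutes the winner's $K-1$ winning probabilities and adjusts the mirrored entries. Shuffling preserves the equilibrium and its gaps.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/16$, let $A$ have a strict PSNE, and let the noise be standard Gaussian. On a uniformly random shuffle of $A$, every $\delta$-PAC learner takes at least $\Phi/8$ samples in expectation. For dueling bandits, the corresponding bound is $\Phi_{\rm cw}/64$.

Suppose in addition that $n,m\ge2$ and that all entries outside the equilibrium row and column equal $v$. Then the same bounds hold for learners that are required to be correct only on inputs with a strict PSNE, respectively a Condorcet winner.
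\end{theorem}

Together with the hinted version of Theorem~\ref{thm:main}, this shows that the least average cost of a $\delta$-PAC learner over the shuffles of $A$ is $\Theta(\Phi)$. The proof adapts the argument of \cite{AKL,YZZ}, which changes two means to reach a common tied instance and builds on \cite{CLQ}. We include it in full because here the equilibrium and the rest of the matrix must stay fixed.

\begin{proof}
Give each gap a label $a$, and write $g_a$ for its size. A label belongs to the column \emph{side} or to the row side; for dueling bandits there is one side. A random shuffle places the labels of each side uniformly on the positions of that side.

For a vector $h$ with $0\le h_a\le g_a$, let $\PP_h$ be the joint law of the placement and the learner's run when label $a$ carries gap $h_a$. Let $N_a$ be the number of samples taken at label $a$. Let $F$ be the event that the learner stops and returns the original equilibrium. We may assume that $\E_g\tau<\infty$, and then $\PP_g(F)\ge1-\delta$.

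Replacing $g_a$ by $h_a$ costs at most $\kappa g_a^2$ in Kullback--Leibler divergence per sample. For Gaussian noise, $\kappa=1/2$. For duels, $\kappa=4$, because $\kl(\frac12+g_a,\frac12+h_a)\le\kl(\frac12+g_a,\frac12)\le4g_a^2$. Put
\[
\ell_a=\frac1{2\kappa g_a^2},\qquad x_a=\frac{\E_gN_a}{\ell_a}.
\]
For any event $E\subseteq F$, Lemma~\ref{lem:kl} gives
\begin{equation}\label{eq:com}
\PP_g(E)\log\frac1{\PP_h(E)}-\log2\le\kl\big(\PP_g(E),\PP_h(E)\big)\le\frac12\sum_{a:\,h_a\ne g_a}x_a.
\end{equation}

\emph{Step 1: ties.} We claim that $\PP_h(F)\le\delta$ whenever some $h_a=0$. For dueling bandits this is immediate, since $\is$ is no longer a Condorcet winner. For games, lower $A_{\is,\js}$ by a small $\xi>0$ if $a$ is on the column side, and raise it by $\xi$ otherwise. The entry stays in $[-1,1]$ and is no longer a PSNE, so $F\cap\{\tau\le t\}$ has probability at most $\delta$. For fixed $t$ this probability is continuous in $\xi$. Let $\xi\to0$ and then $t\to\infty$.

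Under the additional assumption of the theorem, we use a perturbation that respects the promise. If a column label with $h_a=0$ sits in row $i$, then that row is identically $v$, and $|v|<1$. Raising $A_{i,\js}$ by $\xi$ and the rest of row $i$ by $2\xi$ makes $(i,\js)$ a strict PSNE. Row labels are symmetric. For dueling bandits, raise the winning probability of the tied arm against every other arm by $\xi$, which makes it the Condorcet winner. The same limits then prove the claim.

Apply \eqref{eq:com} with $E=F$, changing only $g_a$ to $0$. This gives $x_a/2\ge(1-\delta)\log(1/\delta)-\log2$, and hence
\begin{equation}\label{eq:xa}
x_a\ge\log(1/\delta)>1.
\end{equation}

\emph{Step 2: a likely range for $N_a$.} Again change only $g_a$ to $0$. Stop the run when the learner halts or is about to take sample number $\lfloor\ell_a/16\rfloor+1$ at label $a$. The divergence up to that time is at most $1/32$. Pinsker's inequality and Step~1 give $\PP_g(F\cap\{N_a\le\ell_a/16\})\le\delta+1/8$. Markov's inequality gives $\PP_g(N_a>4x_a\ell_a)\le1/4$. Therefore the event
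\[
E_a=F\cap\{\ell_a/16<N_a\le4x_a\ell_a\}
\]
satisfies $\PP_g(E_a)\ge1-2\delta-3/8\ge1/2$.

\emph{Step 3: few scales are cheap.} Fix a side and a number $y\ge1$. Let $S_y$ be the set of scales that contain a label $a$ of this side with $x_a\le y$. We show that $|S_y|\le e^{3y}$. Assume $S_y\ne\emptyset$. Among the labels of this side with $x_a\le y$, let $b$ have the largest gap. Let $\mathbb Q$ be the law obtained by changing only $g_b$ to $0$.

Take $r\in S_y$ and a corresponding label $a$. Define $h$ by $h_a=0$ and, if $a\ne b$, by $h_b=g_a\le g_b$, leaving all other gaps unchanged. The right side of \eqref{eq:com} is at most $y$, so $\PP_h(E_a)\ge e^{-2y}/4$.

Exchanging the labels $a$ and $b$ turns $h$ into the vector that defines $\mathbb Q$, and it preserves the uniform placement. Hence $(\mathbf 1_F,N_a)$ has the same law under $\PP_h$ as $(\mathbf 1_F,N_b)$ has under $\mathbb Q$. Since $4^{r-1}\le2\kappa\ell_a<4^r$, we obtain
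\[
\mathbb Q\big(F\cap\{4^{r-3}<2\kappa N_b\le4^{r+1}y\}\big)\ge e^{-2y}/4\qquad\text{for every }r\in S_y.
\]
Any number lies in at most $5+\log_4y$ of the intervals $(4^{r-3},4^{r+1}y]$. Also $\mathbb Q(F)\le\delta$ by Step~1. Summing over $r$ gives $|S_y|\le4\delta(5+\log_4y)e^{2y}\le e^{3y}$.

\emph{Step 4: entropy.} On one side, take the least $x_a$ in each occupied scale and sort these minima in increasing order. By Step~3, the $k$-th is at least $\frac13\log k$. Now let $z_r$ be the least $x_a$ among labels of scale $r$ on either side. Summing over occupied scales, we get $\sum_re^{-6z_r}\le2\sum_{k\ge1}k^{-2}<4$.

Put $\bar z=\sum_rp_rz_r$. Gibbs' inequality with $q_r=e^{-6z_r}/4$ gives $\Ent\le\log4+6\bar z$. By \eqref{eq:xa}, $\bar z\ge\log(1/\delta)\ge\log4$. Hence $\log(1/\delta)+\Ent\le8\bar z$, and
\[
\E_g\tau\ge\sum_ax_a\ell_a\ge\frac{\bar z}{2\kappa}\sum_ag_a^{-2}\ge\frac{\log(1/\delta)+\Ent}{16\kappa}\sum_ag_a^{-2}.
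\]
Substituting $\kappa=1/2$ and $\kappa=4$ gives the two bounds.
\end{proof}

\section{CONCLUSION}
We showed that a strict PSNE, and in particular a Condorcet winner, can be identified with $O(\HH(\log(1/\delta)+\Ent))$ samples plus the two-armed cost of adapting to an unknown smallest gap, and that this is optimal. This settles the question about logarithmic factors raised in \cite{MBJR}. Our constants are large and we have not evaluated the algorithm empirically, so a practical learner with the same guarantee would be of interest. When an equilibrium is promised to exist, it is also natural to ask whether bounds that use the whole matrix, such as those of \cite{STV}, can be made tight up to constants.

\appendix
\section{Technical Lemmas}\label{app:tech}
\begin{lemma}[Sub-Gaussian tail bound]
Let $\bar X$ be the average of $b$ independent sub-Gaussian variables with mean $\mu$ and variance proxy $s^2$. For $x>0$, both $\PP(\bar X\ge\mu+x)$ and $\PP(\bar X\le\mu-x)$ are at most $\exp(-bx^2/(2s^2))$.
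\end{lemma}

\begin{lemma}[Ville's inequality]
A nonnegative supermartingale $(X_t)$ satisfies $\PP(\exists t:X_t\ge1)\le\E X_0$.
\end{lemma}

\begin{lemma}[Gibbs' inequality]
If $p$ is a probability vector, $q_r>0$ on its support and $\sum_rq_r\le1$, then $\sum_rp_r\log(1/p_r)\le\sum_rp_r\log(1/q_r)$.
\end{lemma}

Write $\kl(p,q)$ for the divergence between Bernoulli laws. It satisfies $\kl(p,q)\ge p\log(1/q)-\log2$ and Pinsker's inequality $\kl(p,q)\ge2(p-q)^2$.

\begin{lemma}[Change of measure, {\cite[Lemma 1]{KCG}}]\label{lem:kl}
Let $\PP$ and $\PP'$ be the laws of a learner's run under two bandit models with mutually absolutely continuous arm laws $D_a$ and $D'_a$. Let $\zeta$ be a stopping time, and let $E\subseteq\{\zeta<\infty\}$ be determined by the run up to $\zeta$. Then
\[
\kl\big(\PP(E),\PP'(E)\big)\le\sum_a\E[N_a(\zeta)]\,\mathrm{KL}(D_a\|D'_a).
\]
\end{lemma}
For bounded $\zeta$ this is the chain rule for divergence followed by data processing, and these require only $D_a\ll D'_a$. For general $\zeta$, apply the bounded case to $\min\{\zeta,t\}$ and $E\cap\{\zeta\le t\}$, and let $t\to\infty$. In Theorem~\ref{thm:lower} we apply the lemma for each placement and average, using the joint convexity of $\kl$.

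\section{Omitted Calculations}\label{app:calc}
We show that $\Ent\le2\log\big(3+\log_4(n+m-2)\big)$. A gap $g$ of scale $r$ has $g^{-2}4^{-r}\le1$, and $\HH\ge4^{\rho-1}$. Hence $\sum_rp_r4^{\rho-r}\le4(n+m-2)$. By Jensen's inequality, $\sum_rp_r(\rho-r)\le1+\log_4(n+m-2)$. Gibbs' inequality with $q_r=\frac1{(\rho-r+1)(\rho-r+2)}$, followed by Jensen's inequality, gives
\[
\Ent\le2\sum_{r\le\rho}p_r\log(\rho-r+2)\le2\log\big(3+\log_4(n+m-2)\big).
\]

\end{document}
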